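# Which graphs are tail dependographs?

Claude

*Autonomous unpublished manuscript*

**Abstract** The tail dependograph weights each pair of components of a random vector by a superset importance coefficient of its stable tail dependence function. We ask which weighted graphs arise in this way when the coefficients are computed under uniform inputs. A single edge is known to weigh at most $1/90$. We prove that, in any dimension, the edges at a vertex weigh at most $1/90$ altogether, and we identify the case of equality. We then characterize realizable graphs, up to a factor three on the square-root scale, by one inequality per vertex. Exact realizability reduces to an explicit convex feasibility problem for triangle-free graphs, and is NP-hard for tripartite graphs. Finally, for subsets of any fixed size, we find the sharp exponent of dimension-free summability at a vertex. A characterization by power sums at the vertices, up to constants, exists for pairs and triples and for no larger size.

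**Keywords** Hoeffding–Sobol decomposition · Monogamy inequality · Realization problem · Stable tail dependence function · Tail dependograph

**Mathematics Subject Classification** Primary 62G32 · 60G70 · Secondary 62J10 · 60E15 · 68Q17

## 1 Introduction

This paper brings together two topics in multivariate extreme value theory: variance-based summaries of tail dependence, and realization problems. A summary is easier to interpret when one knows which values it can take. For a graph, this means knowing how the weight of one edge restricts the others.

The question has been studied at length for the tail dependence coefficients $\lambda_{ij}$. Embrechts et al. (2016) related the matrices $(\lambda_{ij})$ to moments of Bernoulli vectors, and Fiebig et al. (2017) studied the polytope that they form. Janßen et al. (2023) proved that recognizing them is NP-complete, as conjectured by Shyamalkumar and Tao (2020). These works use the linearity of $\lambda_{ij}$ in the spectral measure.

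Mercadier and Roustant (2019) proposed another pairwise summary, the *tail dependograph*. Its edge weights $D^{\rm super}_{\{i,j\}}(\ell)$ are the superset importance coefficients of Hooker (2004) and Liu and Owen (2006), applied to the stable tail dependence function $\ell$. They are quadratic in the spectral measure, and each of them depends on all $d$ components. The closest result to ours is due to Mercadier and Ressel (2021), who derived spectral formulas for these coefficients and, under uniform inputs, the sharp bound

$$D^{\rm super}_I(\ell)\le \frac{2(|I|!)^2}{(2|I|+2)!}. \tag{1}$$

For a pair the bound is $1/90$. It concerns one coefficient at a time, and the joint range of the edge weights does not seem to have been studied.

Our goal is to describe this range, still under uniform inputs. Summing (1) over the edges at a vertex gives $(d-1)/90$. We show that the factor $d-1$ can be removed:

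$$\sum_{j\ne i}D^{\rm super}_{\{i,j\}}(\ell)\le\frac1{90}.$$

The edges at a vertex therefore compete for a fixed total. Nothing similar holds for the $\lambda_{ij}$, which may all equal one.

The natural scale for the realization problem turns out to be $(90D^{\rm super}_{\{i,j\}})^{1/2}$. On this scale, a graph is realizable if all its weighted degrees are at most one, and only if they are all less than three. The exact problem is tractable through convexity when there are no triangles, but it is NP-hard in general.

Section 2 recalls the definitions. Section 3 contains the bounds at a vertex and an illustration. Section 4 deals with exact realizability, and Section 5 with subsets of more than two components. The proofs are gathered after some concluding remarks.

## 2 Background on the tail dependograph

### 2.1 The superset importance coefficients

Let $d\ge2$. Except in Proposition 1, the inputs $U_1,\dots,U_d$ are independent and uniform on $[0,1]$. Let $\mathbb E_i$ denote integration with respect to the $i$th input. For a non-empty $I\subseteq\{1,\dots,d\}$, the orthogonal projection $\Pi_I=\prod_{i\in I}(\mathrm{Id}-\mathbb E_i)$ retains the terms of the Hoeffding–Sobol decomposition indexed by supersets of $I$. Thus

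$$D_I^{\rm super}(f)=\Upsilon_I^2(f),\qquad\text{where }\ \Upsilon_I(f)=\|\Pi_If\|_{L^2}.$$

In view of (1), we normalize by setting

$$\rho_I(f)=\left\{\frac{(2|I|+2)!}{2(|I|!)^2}\right\}^{1/2}\Upsilon_I(f).$$

In particular $\rho_{ij}^2=90\,D^{\rm super}_{\{i,j\}}$.

### 2.2 The spectral representation

For $\mathbf w\in[0,\infty)^d$, let $f_{\mathbf w}(\mathbf u)=\max_l w_lu_l$. A function $\ell$ is a stable tail dependence function (s.t.d.f.) if and only if

$$\ell=\int f_{\mathbf w}\,H(d\mathbf w),\qquad \int w_l\,H(d\mathbf w)=1\quad(l=1,\dots,d), \tag{2}$$

for a finite measure $H$ on the unit simplex. See de Haan and Ferreira (2006; Chapter 6) or Ressel (2013). In particular, a finite sum of functions $f_{\mathbf w}$ is a s.t.d.f. when the vectors $\mathbf w$ add up to $(1,\dots,1)$.

The tail dependograph of $\ell$ is the graph on $\{1,\dots,d\}$ with edge weights $D^{\rm super}_{\{i,j\}}(\ell)$. We do not consider its version scaled by the global variance.

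**Definition 1** Let $k\geq 2$. An array $\mathbf r=(r_I)_{|I|=k}$ of non-negative numbers is *realizable* if some $d$-variate s.t.d.f. $\ell$ satisfies $\rho_I(\ell)=r_I$ for all $I$ of size $k$. For $p>0$, we set

$$\Delta_p(\mathbf r)=\max_i\sum_{I\ni i}r_I^{\,p}.$$

When $k=2$, the *graph of* $\mathbf r$ has as edges the pairs with $r_{ij}>0$.

A graph with weights $g_{ij}$ is thus a tail dependograph exactly when the array $(\sqrt{90g_{ij}})$ is realizable.

## 3 The weight carried by a vertex

### 3.1 A monogamy inequality

The term is borrowed from the inequality of Coffman et al. (2000) for quantum entanglement, which has a similar form.

**Theorem 1** *Under uniform inputs, every s.t.d.f. $\ell$ satisfies, for every $i$,*

$$\sum_{j\ne i}D^{\rm super}_{\{i,j\}}(\ell)\le\frac1{90}.$$

*Equality holds if and only if $\ell(\mathbf u)=(u_i\vee u_j)+\ell'(\mathbf u)$ for some $j\ne i$, where $\ell'$ depends on neither $u_i$ nor $u_j$.*

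Equality means that components $i$ and $j$ are completely tail dependent, and asymptotically independent of all the others. Summing over $i$ gives the next statement.

**Corollary 1** *Under uniform inputs, the total weight of a tail dependograph is at most $d/180$. This value is attained if and only if $d$ is even and $\ell$ is the sum of the functions $u_i\vee u_j$ over the pairs of a perfect matching.*

A dimension-free bound holds for other input distributions as well. It is much easier to prove, but in the uniform case it gives only $1/(12e)$.

**Proposition 1** *For independent inputs with arbitrary distributions on $[0,1]$, every s.t.d.f. satisfies $\sum_{j\ne i}D^{\rm super}_{\{i,j\}}(\ell)\le \operatorname{var}(U_i)/e$.*

### 3.2 Realizability up to a factor three

Theorem 1 says that $\Delta_2(\mathbf r)\le1$ is necessary for realizability. In large dimension this is far from sufficient, and the relevant quantity is $\Delta_1$.

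**Theorem 2** *Under uniform inputs, for every $d$ and every non-negative array $\mathbf r$ indexed by pairs,*

$$\Delta_1(\mathbf r)\le1\quad\Longrightarrow\quad\mathbf r\text{ is realizable}\quad\Longrightarrow\quad\Delta_1(\mathbf r)<3 .$$

The first implication uses a standard construction, a limiting case of the asymmetric logistic model of Tawn (1990). The second says that this construction is nearly exhaustive. Any tail dependograph, with its weights divided by nine, comes from a model in which at most two components are extreme together.

It also follows that a vertex can have only a few heavy edges.

**Corollary 2** *Under uniform inputs, for $1\le m<d$, the $m$th heaviest edge at any vertex of a tail dependograph weighs less than $1/(10m^2)$. It can weigh $1/(90m^2)$.*

### 3.3 Illustrating the competition between edges

Under complete dependence, $\ell(\mathbf u)=\max_l u_l$, every $\lambda_{ij}=2-\ell(\mathbf e_i+\mathbf e_j)$ equals one, whereas

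$$\rho_{ij}^2=\frac{360}{(d+1)(d+2)(d+3)(d+4)}. \tag{3}$$

The case $d=4$ shows that the constant 3 in Theorem 2 cannot be lowered below $\sqrt{27/14}\simeq1.39$.

The competition can reverse a ranking. Take ten components labelled $0,\dots,9$, and let

$$\ell(\mathbf u)=\left(u_0\vee\tfrac34M\right)+\tfrac14M,\qquad M=u_1\vee\dots\vee u_9. \tag{4}$$

For distinct $j,j'\ge1$ we have $\lambda_{0j}=3/4$ and $\lambda_{jj'}=1$, but $\rho_{0j}>0.125$ and $\rho_{jj'}<0.116$. The nine heaviest edges form a star centered at the *least* dependent component. A hub of the tail dependograph should therefore not be read automatically as a center of contagion.

## 4 Exact realizability

### 4.1 Graphs without triangles

Let $\Psi$ be the symmetric function on $[0,\infty)^2$ defined, for $b\le a$, by

$$\Psi(a,b)=\begin{cases}\sqrt{9/8}\;b&\text{if } b\le 3a/4,\\[2pt] (b/a)\sqrt{3ab-2b^2}&\text{if } b>3a/4.\end{cases}$$

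**Theorem 3** *The function $\Psi$ is concave. Under uniform inputs, an array $\mathbf r$ whose graph has no triangle is realizable if and only if there are numbers $a_{ij}\ge0$, indexed by ordered pairs, such that*

$$\sum_{j\ne i}a_{ij}\le1\quad\text{for all }i,\qquad r_{ij}\le\Psi(a_{ij},a_{ji})\quad\text{for all }i\ne j.$$

Since $\Psi(a,b)\le\sqrt{9/8}\,(a\wedge b)$, such realizable arrays satisfy $\Delta_1(\mathbf r)\le\sqrt{9/8}$. This is attained on a path with center $i$ and two leaves $j$, by taking $a_{ij}=1/2$ and $a_{ji}=2/3$.

In contrast, (3) realizes a triangle with $\Delta_1=\sqrt{12/7}>\sqrt{9/8}$. Deleting one of its edges leaves $\Delta_1$ unchanged, so the resulting path is not realizable. Hence a subgraph of a tail dependograph need not be a tail dependograph.

### 4.2 Tripartite graphs

**Theorem 4** *It is NP-hard to decide whether a graph with rational edge weights is a tail dependograph under uniform inputs. This remains true for tripartite graphs.*

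The source of the difficulty differs from that for the $\lambda_{ij}$. Realizing those coefficients amounts to giving non-negative masses to the cliques of the graph under linear constraints (see Janßen et al., 2023). For a tripartite graph this is a linear program of polynomial size. Here, the strict convexity of the $L^2$ norm can force each edge to be produced by a single triangle.

## 5 Subsets of larger size

The coefficients are defined for all subsets, so one may ask whether Theorem 2 extends to weighted hypergraphs. The answer changes between sizes three and four.

**Theorem 5** *Assume uniform inputs, fix $k\ge2$, and consider non-negative arrays indexed by the subsets of size $k$. Set*

$$p_k=\max\left\{1,\frac{2(k-1)}{k+1}\right\}.$$

1. *Every array with $\Delta_1(\mathbf r)\le1$ is realizable.*
2. *The supremum of $\Delta_p(\mathbf r)$ over all dimensions and all realizable arrays is finite if and only if $p\ge p_k$.*
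3. *There exist positive finite constants $p,c,C$ such that, in all dimensions,*
$$\Delta_p(\mathbf r)\le c\ \Longrightarrow\ \mathbf r\text{ is realizable}\ \Longrightarrow\ \Delta_p(\mathbf r)\le C,$$
*if and only if $k\le3$. In that case one can take $p=c=1$.*

## Concluding remarks and perspectives

Under uniform inputs, the tail dependograph is constrained, up to a universal factor, only by a budget at each vertex. A thick edge indicates dependence that is shared with few other strong edges, while a thin edge is compatible with complete dependence.

Several questions remain open. The best constant in Theorem 2 is not determined: our arguments place it between $\sqrt{27/14}$ and $\sqrt{135}/4$. We have not found the sharp analogue of Theorem 1 for larger subsets or for other input distributions. Finally, the results concern the theoretical coefficients. The empirical s.t.d.f. is not homogeneous, so the rank-based dependograph would need a separate study.

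## Proofs

We repeatedly use the following consequence of (2). For any continuous seminorm $Q$ on $L^2$,

$$Q(\ell)\le\int Q(f_{\mathbf w})\,H(d\mathbf w). \tag{5}$$

The first lemma is a form of the spectral formula of Mercadier and Ressel (2021). We include its proof, which follows the tensor-product computation of Mercadier and Roustant (2019).

**Lemma 1** *For $s>0$, let $x_l(s)=\min(1,s/w_l)$, with $x_l\equiv1$ if $w_l=0$. For every non-empty $I$,*

$$\Upsilon_I^2(f_{\mathbf w})=2\iint_{0<s<t}\ \prod_{l}x_l(s)\prod_{i\in I}\{1-x_i(t)\}\,ds\,dt. \tag{6}$$

*Moreover, $\Upsilon_I(\ell)=0$ if and only if $H\{\mathbf w:w_i>0\text{ for all }i\in I\}=0$.*

*Proof of Lemma 1.* On the unit cube, $f_{\mathbf w}(\mathbf u)=\int_0^\infty(1-\prod_l\mathbf 1\{u_l\le x_l(s)\})\,ds$. The operator $\Pi_I$ removes the constant and centers the factors indexed by $I$. If $x_l'$ is associated with a second vector $\mathbf w'$, independence gives

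$$\langle\Pi_If_{\mathbf w},\Pi_If_{\mathbf w'}\rangle=\int_0^\infty\!\!\int_0^\infty\prod_l\{x_l(s)\wedge x'_l(t)\}\prod_{i\in I}\{1-x_i(s)\vee x'_i(t)\}\,ds\,dt .$$

Taking $\mathbf w'=\mathbf w$ yields (6). The inner product is positive if both vectors are positive on $I$, and zero otherwise. Its integral under $H\otimes H$ is $\Upsilon_I^2(\ell)$, which proves the second claim. ∎

Formula (6) gives $\rho_I(\max_{i\in I}u_i)=1$. The second claim shows that, for $H$-almost every $\mathbf w$, the support of $\mathbf w$ is a clique of the tail dependograph.

*A normalization.* Several proofs bound a sum of coefficients of $f_{\mathbf w}$ over sets of size at least two that contain a fixed index $i$. The sum vanishes unless $w_i$ and some other coordinate are positive. In that case we use $\Upsilon_I(f_{c\mathbf w})=c\Upsilon_I(f_{\mathbf w})$, discard the zero coordinates and relabel, so that $i=0$ and

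$$w_0=1,\qquad w_1\ge\dots\ge w_n>0. \tag{7}$$

Set $P(t)=\prod_{j=1}^nx_j(t)$ and $N(t)=\#\{j\ge1:w_j>t\}$. For $s\le t$ we have $P(s)\le P(t)(s/t)^{N(t)}$. Integrating over $s$ in (6) gives, for non-empty $K\subseteq\{1,\dots,n\}$,

$$\Upsilon^2_{\{0\}\cup K}(f_{\mathbf w})\le\int_0^1\frac{2t^2(1-t)P(t)}{N(t)+2}\prod_{j\in K}\{1-x_j(t)\}\,dt. \tag{8}$$

The map $t\mapsto y=-\log P(t)$ is a decreasing bijection from $(0,w_1)$ onto $(0,\infty)$, with $dy=-N\,dt/t$. Regard $N$ and the $x_j$ as functions of $y$. Since $2t^3(1-t)\le27/128$, we obtain

$$\Upsilon^2_{\{0\}\cup K}(f_{\mathbf w})\le\frac{27}{128}\int_0^\infty\frac{\prod_{j\in K}(1-x_j)}{N(N+2)}\,e^{-y}\,dy. \tag{9}$$

When $w_1=\dots=w_n=a\le1$, formula (6) gives exactly

$$\Upsilon_{0j}^2(f_{\mathbf w})=\frac{2a^3}{(n+2)(n+4)}\left(\frac1{n+3}-\frac a{n+5}\right). \tag{10}$$

The next lemma is the main step towards Theorem 1. It would be false without the weights $1/w_j$, since $\Upsilon_{01}^2=1/80$ for $\mathbf w=(1,4/3)$.

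**Lemma 2** *Under (7),*

$$J(w_1,\dots,w_n):=\sum_{j=1}^n\frac{\Upsilon_{0j}^2(f_{\mathbf w})}{w_j}\le\frac1{90},$$

*with equality if and only if $n=1$ and $w_1=1$.*

*Proof of Lemma 2.* We treat three cases and then argue by induction on $n$.

*Case 1: $w_n\ge1$.* Let $v_j=1/w_j$, and let $v\le1$ be the mean of the $v_j$. By (6), the arithmetic–geometric mean inequality and concavity,

$$J=\frac{2\prod_jv_j}{(n+2)(n+4)}\sum_j\left(\frac{v_j}{n+3}-\frac{v_j^2}{n+5}\right)\le\frac{2nv^{n+1}}{(n+2)(n+4)}\left(\frac1{n+3}-\frac v{n+5}\right).$$

The last expression increases strictly in $v\in(0,1]$, because $(n+1)(n+5)\ge(n+2)(n+3)$. At $v=1$ it equals $4n/\{(n+2)(n+3)(n+4)(n+5)\}$. This sequence starts at $1/90$, and its successive ratios $(n+1)(n+2)/\{n(n+6)\}$ are less than one. The lemma follows in this case.

*Case 2: $w_1>5/4$.* Since $(1-x_j)/w_j=x_j(1-x_j)/t$, inequality (8) gives

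$$J\le\int_0^12t(1-t)\,\frac{P\sum_{j\geq1}x_j(1-x_j)}{N+2}\,dt .$$

Fix $t<1$ and put $m=N-1\ge0$. We claim that the fraction is at most $x_1/12$. This is clear if $m=0$. Otherwise, let $\xi$ be the mean of $x_2,\dots,x_N$. As in Case 1, the numerator is at most $x_1\xi^m\{1/4+m\xi(1-\xi)\}$. From $1-\xi^m\ge m\xi^{m-1}(1-\xi)$ we get

$$\xi^m\left\{\tfrac14+m\xi(1-\xi)\right\}\le\tfrac14+m\xi^{m-1}(1-\xi)\left(\xi^2-\tfrac14\right)\le\frac{m+3}{12},$$

because the maximum of $(1-\xi)(\xi^2-1/4)$ on $[0,1]$ is $(7\sqrt7-10)/108<1/12$. This proves the claim. As $x_1=t/w_1$, we conclude that $J\le1/(72w_1)<1/90$.

*Case 3: $n\ge2$, $w_1\le5/4$ and $b:=w_n\le1$.* We prove that

$$J(w_1,\dots,w_n)<J(w_1,\dots,w_{n-1}). \tag{11}$$

Let $h(s,a)=\frac2a\int_s^\infty(1-t)_+(1-t/a)_+\,dt$, so that $J=\int_0^1sP(s)\sum_jh(s,w_j)\,ds$. Explicitly,

$$h(s,a)=\begin{cases}(1-s/a)^2\{1-(a+2s)/3\}&\text{if } s\le a\le1,\\[2pt] a^{-1}(1-s)^2\{1-(1+2s)/(3a)\}&\text{if } s\le1\le a.\end{cases}$$

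Removing $w_n$ changes the integrand only for $s<b$. Substituting $s=bz$ gives

$$J(w_1,\dots,w_n)-J(w_1,\dots,w_{n-1})=\frac{b^{n+1}}{w_1\cdots w_{n-1}}\Big\{L(b)-\sum_{j=1}^{n-1}R(b,w_j)\Big\},$$

where

$$L(b)=\int_0^1z^{n+1}h(bz,b)\,dz,\qquad R(b,a)=\int_0^1z^n(1-z)h(bz,a)\,dz .$$

It therefore suffices to show that

$$L(b)<(n-1)R(b,a)\qquad\text{for } b\le a\le5/4. \tag{12}$$

Suppose first that $a\le1$. The function $L$ is affine on $(0,1]$, with slope $L'=-2/\{(n+2)(n+4)(n+5)\}$. Moreover, for $b\le a$,

$$-\partial_bR(b,a)=\frac2a\int_0^1z^{n+1}(1-z)(1-bz)\Big(1-\frac{bz}a\Big)dz\ge2\int_0^1z^{n+1}(1-z)^3dz=\frac{6|L'|}{n+3}.$$

Since $5(n-1)\ge n+3$, it follows that

$$b\mapsto c(n-1)R(b,a)-L(b)\ \text{ is non-increasing on }(0,a]\text{ for every }c\ge\tfrac56. \tag{13}$$

For $c=1$, its value at $b=a$ is

$$\int_0^1z^n(1-z)^2(n-1-nz)\,\varphi(z)\,dz,\qquad\varphi(z)=1-\frac{a(1+2z)}3 .$$

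The factor $n-1-nz$ passes from positive to negative at $z_0=1-1/n$. The function $\varphi$ is strictly decreasing, and $\varphi(z_0)>0$. Hence the integral is strictly larger than

$$\varphi(z_0)\int_0^1z^n(1-z)^2(n-1-nz)\,dz=\varphi(z_0)\,\frac{2n-4}{n+4}\int_0^1z^n(1-z)^2dz\ \ge0 .$$

This proves (12) for $a\le1$.

Suppose now that $1\le a\le5/4$. From $h(s,1)=\frac23(1-s)^3$ we get $L(1)/R(1,1)=(n+1)/4\le\frac56(n-1)$. Applying (13) with second argument $1$ gives $L(b)\le\frac56(n-1)R(b,1)$. Next, with $v=1/a\in[4/5,1]$ and $s\le1$,

$$h(s,a)=\frac v3(1-s)^2(3-v-2vs)\ge\frac{v(3-v)}2\,h(s,1)\ge\frac{22}{25}\,h(s,1).$$

Thus $R(b,a)\ge\frac{22}{25}R(b,1)>\frac56R(b,1)$. This completes the proof of (12), and hence of (11).

*Induction.* For $n=1$, Case 1 covers $w_1\ge1$. If $w_1<1$, then (10) gives $J=(3w_1^2-2w_1^3)/90<1/90$. For $n\ge2$, one of the three cases applies, and each yields $J<1/90$, the third by the induction hypothesis. ∎

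*Proof of Theorem 1.* By (5), the Cauchy–Schwarz inequality and $\int w_j\,dH=1$,

$$\Upsilon_{ij}^2(\ell)\le\int_{\{w_j>0\}}\frac{\Upsilon_{ij}^2(f_{\mathbf w})}{w_j}\,H(d\mathbf w).$$

Sum over $j\ne i$. By Lemma 2 and homogeneity, the resulting integrand is at most $w_i/90$, whose integral is $1/90$.

If equality holds, Lemma 2 shows that the restriction of $H$ to $\{w_i>0\}$ is carried by the points $(\mathbf e_i+\mathbf e_j)/2$, $j\neq i$. So $\ell=\sum_{j\ne i}\alpha_j(u_i\vee u_j)+\ell'$, where the $\alpha_j\ge0$ sum to one and $\ell'$ does not depend on $u_i$. Then $\rho_{ij}(\ell)=\alpha_j$, and $\sum_j\alpha_j^2=1$ forces some $\alpha_j=1$. The constraint $\int w_j\,dH=1$ now shows that $\ell'$ does not depend on $u_j$. The converse follows from $\rho_{ij}(u_i\vee u_j)=1$. ∎

*Proof of Proposition 1.* The proof of (6) applies with the indicators $\mathbf 1\{w_lu_l\le s\}$ and with $x_l(s)=\mathbb P(w_lU_l\le s)$. Put $P=\prod_{l\ne i}x_l$. For $s<t$,

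$$P(s)\sum_{j\ne i}\{1-x_j(t)\}\le-P(t)\log P(t)\le1/e .$$

Also, $2\iint_{s<t}x_i(s)\{1-x_i(t)\}\,ds\,dt=w_i^2\operatorname{var}(U_i)$. Hence $\sum_{j\ne i}\Upsilon_{ij}^2(f_{\mathbf w})\le w_i^2\operatorname{var}(U_i)/e$. It remains to apply (5) with $Q=(\sum_{j\ne i}\Upsilon_{ij}^2)^{1/2}$. ∎

*Proof of Theorem 2.* We prove the first implication for subsets of any size $k\geq2$. If $\Delta_1(\mathbf r)\le1$, then

$$\ell(\mathbf u)=\sum_{|I|=k}r_I\max_{i\in I}u_i+\sum_i\Big(1-\sum_{I\ni i}r_I\Big)u_i \tag{14}$$

is a s.t.d.f. For $|I|=k$, the projection $\Pi_I$ annihilates every term except the one indexed by $I$. So $\rho_I(\ell)=r_I$.

For the second implication, assume (7). The numbers $1-x_j$, $j\geq 1$, are non-increasing in $j$ and vanish for $j>N$, and $x_1\cdots x_N=e^{-y}$. Chebyshev's sum inequality and the arithmetic–geometric mean inequality give

$$\sum_{j=1}^nj(j+1)(1-x_j)\le\frac{N(N+1)(N+2)}3\,\big(1-e^{-y/N}\big).$$

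For a fixed integer $N\ge1$, the maximum over $y\ge0$ of $(N+1)(1-e^{-y/N})-y$ is $1-N\log(1+1/N)\le1-\log2<1/3$. Therefore (9) yields

$$\sum_{j=1}^nj(j+1)\rho_{0j}^2(f_{\mathbf w})\le90\cdot\frac{27}{128}\cdot\frac13\int_0^\infty\Big(y+\frac13\Big)e^{-y}dy=\frac{135}{16}.$$

As $\sum_j1/\{j(j+1)\}\le1$, the Cauchy–Schwarz inequality gives $\sum_j\rho_{0j}(f_{\mathbf w})\le\sqrt{135}/4$. For general $\mathbf w$ this reads $\sum_{j\ne i}\rho_{ij}(f_{\mathbf w})\le w_i\sqrt{135}/4$. By (5), $\sum_{j\ne i}\rho_{ij}(\ell)\le\sqrt{135}/4<3$. ∎

*Details for Section 3.3.* Formula (3) is (10) with $a=1$ and $n=d-1$. In model (4), $\Pi_{\{0,j\}}M=0$. So (10) with $n=9$ and $a=3/4$ gives $\Upsilon_{0j}^2(\ell)=135/768768$, that is, $\rho_{0j}(\ell)>0.125$. By (6), $\Upsilon_{jj'}^2(M)=1/4290$ and $\Upsilon^2_{jj'}(u_0\vee\frac34M)=(3/4)^3/6006$. The triangle inequality then gives $\rho_{jj'}(\ell)\le0.0796+0.0363<0.116$.

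*Proof of Theorem 3.* Let $g(c)=\sqrt{3c-2c^2}$ on $[0,1]$. This function is concave, with maximum $\sqrt{9/8}$ at $c=3/4$. By (10) and homogeneity, $\rho_{12}(au_1\vee bu_2)=b\,g(b/a)$ for $0<b\le a$. Consequently,

$$\rho_{12}(au_1\vee bu_2)\le\Psi(a,b),\quad\text{with equality if } a\vee b\le\tfrac43(a\wedge b). \tag{15}$$

The function $\psi(c)=\Psi(1,c)$ is linear on $[0,3/4]$ and equals $cg(c)$ on $[3/4,1]$, where $\psi''=2g'+cg''\le0$. Its one-sided derivatives agree at $3/4$, so it is concave on $[0,1]$. It is then concave on $[1,\infty)$ too, since $\psi(c)=c\psi(1/c)$. Both one-sided derivatives at $1$ equal $1/2$. Hence $\psi$ is concave, and so is its continuous homogeneous extension $\Psi$.

Suppose that $\ell$ realizes $\mathbf r$. By Lemma 1, almost every $\mathbf w$ has at most two positive coordinates. Let $S_{ij}$ be the set of $\mathbf w$ with support $\{i,j\}$, and put $a_{ij}=\int_{S_{ij}}w_i\,dH$. Then $\sum_ja_{ij}\le1$. By (5), (15) and Jensen's inequality for the homogeneous concave function $\Psi$,

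$$r_{ij}\le\int_{S_{ij}}\Psi(w_i,w_j)\,dH\le\Psi(a_{ij},a_{ji}).$$

Conversely, let the $a_{ij}$ be given. For each pair, reduce the larger of $a_{ij}$ and $a_{ji}$, if necessary, to $4/3$ times the smaller. This leaves $\Psi(a_{ij},a_{ji})$ unchanged and gives equality in (15). Then multiply both numbers by a factor in $[0,1]$ so that $\Psi(a_{ij},a_{ji})=r_{ij}$. The s.t.d.f.

$$\sum_{i<j}(a_{ij}u_i\vee a_{ji}u_j)+\sum_i\Big(1-\sum_{j\ne i}a_{ij}\Big)u_i$$

realizes $\mathbf r$. ∎

Theorem 4 rests on a sharp inequality in dimension three. Put $\tau=\sqrt{3/7}$.

**Lemma 3** *For non-zero $\mathbf w\in[0,\infty)^3$, we have $\sum_{i<j}\rho_{ij}(f_{\mathbf w})\le\tau(w_1+w_2+w_3)$, with equality if and only if $w_1=w_2=w_3$.*

*Proof of Lemma 3.* If a coordinate vanishes, say $w_3$, then Lemma 2 gives $\rho_{12}\le\sqrt{w_1w_2}\le(w_1+w_2)/2$, and $1/2<\tau$.

Otherwise we may assume that $\mathbf w=(1,a,ac)$ with $a,c\in(0,1]$. Let $\kappa_{ij}=\Upsilon_{ij}^2(f_{\mathbf w})/(w_iw_j)$ and $T=\kappa_{12}+\kappa_{13}+\kappa_{23}$. We claim that $T\le1/70$. Formula (6) gives

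$$\kappa_{13}=a^2c^3\Big(\frac1{60}-\frac{ac}{84}\Big),\qquad\kappa_{23}=ac^3\Big(\frac1{60}-\frac c{84}\Big),$$

$$\kappa_{12}=\frac{a^2}{30}-\frac{a^3}{45}-a^2c^3\Big(\frac1{12}-\frac c{10}+\frac{c^2}{30}\Big)+a^3c^3\Big(\frac1{36}-\frac{c^2}{30}+\frac{c^3}{63}\Big).$$

By Lemma 2, $\kappa_{12}+\kappa_{13}\le1/90$. So if $c\le1/2$, then $T\le1/90+1/480<1/70$.

Let $c\ge1/2$. The function $F=1260\,T$ is

$$F(a,c)=3c^3(7-5c)\,a+42(1-2c^3+3c^4-c^5)\,a^2-(28-35c^3+15c^4+42c^5-20c^6)\,a^3 .$$

With $q(c)=(1-c)(25c-10c^2-7)$, which is non-negative on $[1/2,1]$, we have

$$\partial_aF(1,c)=6c^3q(c),\qquad\partial_cF(1,c)=12c^2q(c).$$

The coefficient of $a^3$ in $F$ is negative, since $35c^3-15c^4\le20$. So $\partial_aF$ is concave in $a$. It is non-negative at $a=0$ and at $a=1$, hence on $[0,1]$. Therefore $F(a,c)\le F(1,c)\le F(1,1)=18$, which proves the claim.

By the Cauchy–Schwarz inequality,

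$$\Big(\sum_{i<j}\rho_{ij}\Big)^2\le90\,T\sum_{i<j}w_iw_j\le\frac97\sum_{i<j}w_iw_j\le\frac37(w_1+w_2+w_3)^2 .$$

The last inequality is strict unless the coordinates are equal. When they are, (3) gives equality in the lemma. ∎

*Proof of Theorem 4.* Colbourn (1984), building on Holyer (1981), proved that it is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles. Let $G$ be a tripartite graph with $n$ vertices.

Form a graph $G'$ on $d=3n$ vertices from three disjoint copies of $G$, and give each of their edges the value $r_{ij}=\tau/n$. For each vertex $v$ of $G$, join its three copies by a *vertical* triangle whose edges have value $\tau\theta_v$, where $\theta_v=1-\deg(v)/(2n)>0$.

Shifting a three-coloring of $G$ cyclically from copy to copy shows that $G'$ is tripartite. Each triangle of $G'$ is vertical or lies in one copy. The weights $r_{ij}^2/90$ are rational and computable in polynomial time. The values at each vertex sum to $2\tau$, so $\sum_{i<j}r_{ij}=\tau d$. For a triangle $A$, write $M_A=\max_{i\in A}u_i$.

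Suppose that $G$ has a partition into triangles. Let $\ell$ be the sum of $M_A/n$ over the triangles of this partition in the three copies, and of $\theta_vM_A$ over the vertical triangles. A vertex $v$ lies in $\deg(v)/2$ triangles of the partition, so $\ell$ is a s.t.d.f. Each edge of $G'$ occurs in exactly one term, and no other pair occurs. By (3), $\ell$ realizes $\mathbf r$.

Conversely, suppose that $\ell$ realizes $\mathbf r$. Almost every $\mathbf w$ is supported on a clique of $G'$, which has at most three vertices. By (5) and Lemma 3,

$$\tau d=\sum_{i<j}\rho_{ij}(\ell)\le\int\sum_{i<j}\rho_{ij}(f_{\mathbf w})\,dH\le\tau\int\sum_lw_l\,dH=\tau d .$$

Equality in the second inequality shows that $\ell=\sum_Am_AM_A$, where $m_A\ge0$ and $A$ runs over the triangles of $G'$. Equality in the first shows that, for each edge $\{i,j\}$, the non-zero functions $\Pi_{\{i,j\}}M_A$ with $A\supset\{i,j\}$ and $m_A>0$ are proportional.

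Suppose that there were two such triangles, $\{i,j,l\}$ and $\{i,j,l'\}$. The projection $\Pi_{\{l\}}$ annihilates the second function, but by (6) it does not annihilate the first. This contradicts proportionality. Since every edge has positive value, it therefore lies in exactly one triangle with $m_A>0$. Those triangles that lie in the first copy partition the edges of $G$. ∎

*Proof of Theorem 5.* Part 1 was proved in (14). Put $m=k-1$. Below, $C_1$ and $C_2$ depend only on $k$.

*Part 2, finiteness.* By monotonicity of $\ell^p$ norms, it is enough to treat $p=p_k\in[1,2)$. Then $(\sum_{I\ni i,\,|I|=k}\Upsilon_I^p)^{1/p}$ is a seminorm. By (5), it suffices to bound $\sum_{|K|=m}\Upsilon^p_{\{0\}\cup K}(f_{\mathbf w})$ uniformly under (7).

Let $y_j=-\log x_j$ for $j\geq1$, regarded as a function of $y$. Then

$$1-x_j\le y_j,\qquad\sum_jy_j=y,\qquad y_j(y)=\int_0^y\frac{\mathbf 1\{N(y')\ge j\}}{N(y')}\,dy' .$$

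For each integer $\nu\ge0$, set

$$\phi_\nu=\frac{2^\nu}N\,\mathbf 1\{N\ge2^\nu\},\qquad\varepsilon_\nu=\int_0^\infty\phi_\nu\,e^{-y/3}dy .$$

We have $\sum_\nu\phi_\nu\le2$, so $\sum_\nu\varepsilon_\nu\le6$. Moreover,

$$\sum_{2^\nu\le j<2^{\nu+1}}y_j(y)\le\int_0^y\phi_\nu(y')\,dy'\le e^{y/3}\varepsilon_\nu,$$

and the left side vanishes when $N(y)<2^\nu$.

Let $\mathcal K_\nu$ be the family of $m$-subsets of $\{1,\dots,n\}$ whose largest element lies in $[2^\nu,2^{\nu+1})$. Then

$$\sum_{K\in\mathcal K_\nu}\prod_{j\in K}(1-x_j)\le y^{m-1}e^{y/3}\varepsilon_\nu\,\mathbf 1\{N\ge2^\nu\}.$$

Since $\mathbf 1\{N\ge2^\nu\}/N^2\le4^{-\nu}\phi_\nu$ and $y^{m-1}e^{-y/3}$ is bounded, (9) gives

$$\sum_{K\in\mathcal K_\nu}\Upsilon^2_{\{0\}\cup K}(f_{\mathbf w})\le4^{-\nu}\varepsilon_\nu\int_0^\infty y^{m-1}e^{-2y/3}\phi_\nu\,dy\le C_14^{-\nu}\varepsilon_\nu^2 .$$

The family $\mathcal K_\nu$ has at most $2^{(\nu+1)m}$ members. By Hölder's inequality,

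$$\sum_{K\in\mathcal K_\nu}\Upsilon^p_{\{0\}\cup K}(f_{\mathbf w})\le C_2\,2^{\nu\{m(1-p/2)-p\}}\varepsilon_\nu^p\le C_2\,\varepsilon_\nu^p,$$

because $p\ge2m/(m+2)$. As $p\ge1$, the sum over $\nu$ is at most $C_26^p$.

*Part 2, sharpness.* A *sunflower* is here a family of $n$ sets of size $k$, any two of which meet exactly in $\{0\}$. By Part 1, the array equal to $1/n$ on a sunflower and zero elsewhere is realizable. It has $\Delta_p=n^{1-p}$, which is unbounded if $p<1$.

Next take $\ell=f_{(1,1/2,\dots,1/2)}+\frac12\sum_{j=1}^nu_j$. For each $m$-subset $K$ of $\{1,\dots,n\}$, formula (6) gives

$$\Upsilon^2_{\{0\}\cup K}(\ell)\ge\frac1{8(n+2)}\int_0^1z^{n+2}(1-z)^m\,dz,$$

and the right side is of order $n^{-m-2}$. There are $\binom nm$ such sets, so $\Delta_p$ is unbounded if $p<2m/(m+2)$.

*Part 3.* For $k\le3$ we have $p_k=1$, and Parts 1 and 2 give the result. Let $k\ge4$ and suppose that $p,c,C$ exist. Part 2 forces $p\ge p_k>1$. The array equal to $(c/n)^{1/p}$ on a sunflower and zero elsewhere has $\Delta_p=c$, so it is realized by some $\ell$.

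The union of two members of the sunflower contains a $k$-set that avoids $0$, and the coefficient of that set vanishes. By Lemma 1, the support of almost every $\mathbf w$ therefore contains at most one member $I$. For that member, $\Upsilon_I(f_{\mathbf w})\le\Upsilon_{\{0\}}(f_{\mathbf w})\le w_0$. Hence (5) gives $\sum_I\Upsilon_I(\ell)\le1$, the sum being over the sunflower. But this sum is a fixed positive multiple of $n^{1-1/p}$, which is a contradiction for large $n$. ∎

## References

V. Coffman, J. Kundu, and W. K. Wootters. Distributed entanglement. *Physical Review A*, 61:052306, 2000.

C. J. Colbourn. The complexity of completing partial Latin squares. *Discrete Applied Mathematics*, 8(1):25–30, 1984.

L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, New York, 2006.

P. Embrechts, M. Hofert, and R. Wang. Bernoulli and tail-dependence compatibility. *The Annals of Applied Probability*, 26(3):1636–1658, 2016.

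U.-R. Fiebig, K. Strokorb, and M. Schlather. The realization problem for tail correlation functions. *Extremes*, 20:121–168, 2017.

I. Holyer. The NP-completeness of some edge-partition problems. *SIAM Journal on Computing*, 10(4):713–717, 1981.

G. Hooker. Discovering additive structure in black box functions. In *Proceedings of KDD 2004*, pages 575–580, 2004.

A. Janßen, S. Neblung, and S. Stoev. Tail-dependence, exceedance sets, and metric embeddings. *Extremes*, 26, 2023. arXiv:2212.01044.

R. Liu and A. B. Owen. Estimating mean dimensionality of analysis of variance decompositions. *Journal of the American Statistical Association*, 101(474):712–721, 2006.

C. Mercadier and P. Ressel. Hoeffding–Sobol decomposition of homogeneous co-survival functions: from Choquet representation to extreme value theory application. *Dependence Modeling*, 9:179–198, 2021.

C. Mercadier and O. Roustant. The tail dependograph. *Extremes*, 22:343–372, 2019.

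P. Ressel. Homogeneous distributions, and a spectral representation of classical mean values and stable tail dependence functions. *Journal of Multivariate Analysis*, 117:246–256, 2013.

N. D. Shyamalkumar and S. Tao. On tail dependence matrices: the realization problem for parametric families. *Extremes*, 23, 2020. arXiv:1901.02157.

J. A. Tawn. Modelling multivariate extreme value distributions. *Biometrika*, 77(2):245–253, 1990.
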